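# Finding small decision tables from truth tables

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision table is a decision tree that asks its questions in one fixed order. Let a function of $n$ attributes be given by its truth table, of length $N=2^n$. Both a smallest decision tree and a smallest ordered binary decision diagram can then be found in time polynomial in $N$. We show that, under standard hypotheses, decision tables behave quite differently.

Under the Strong Exponential Time Hypothesis, finding a smallest table takes time $(n!)^{1-o(1)}$, so trying all orders is essentially optimal. Nevertheless, for every positive integer $r\le\log n$, a table within a factor $N^{1/r}$ of the minimum can be found in time $N^{O(r\log\log n)}$. The proof rests on Brouwer's fixed point theorem. Under the Exponential Time Hypothesis this trade-off is nearly optimal: for $r$ above some constant, the exponent must be $\Omega(r/\log r)$. Under the same hypothesis even the factor $N^{1-\varepsilon}$ requires exponent $\Omega(\log^* n)$, and so cannot be achieved in polynomial time.

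## 1 Introduction

Consider a staircase lamp that burns when the power is on and exactly one of its two switches is up. A complete specification lists eight cases. Leaving out the questions that no longer matter gives a decision table with five columns:

| power on? | yes | yes | yes | yes | no |
|---|---|---|---|---|---|
| lower switch up? | yes | yes | no | no | – |
| upper switch up? | yes | no | yes | no | – |
| **lamp burns?** | no | yes | yes | no | no |

If the question about the power is not in the top row, six columns are needed. This paper is about the general form of this task: given the outcome for all $N=2^n$ combinations of answers to $n$ questions, find the order of the rows that gives the fewest columns.

Zantema and Bodlaender [12] identified decision tables with ordered decision trees. They proved that minimization is NP-hard when the input is itself a decision table. Their inputs are exponentially shorter than truth tables, so their theorem leaves our question open.

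Indeed, for the two neighbouring models a truth table makes minimization easy. Dynamic programming finds a smallest decision tree [4] and a smallest ordered binary decision diagram (OBDD) [2] in time polynomial in $N$. For OBDDs this works because the number of nodes in a row depends only on the *set* of rows above it. In a table it depends on their *order* too. This leaves the obvious algorithm, which tries all $n!=N^{(1-o(1))\log\log N}$ orders.

Under the Exponential Time Hypothesis (ETH), lower bounds $2^{\Omega(n\log n)}$ are known for several permutation problems [9, 10]. They are also known for minimizing circuits [5] and branching programs, including OBDDs [3], from truth tables of *partial* functions. These bounds leave the constant in the exponent unspecified. For decision tables of total functions given by truth tables, we know of no earlier superpolynomial lower bound or nontrivial approximation guarantee.

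We determine the complexity of the exact problem, and nearly determine that of its approximation.

- For every integer $r$ with $1\le r\le\log n$, a table within a factor $N^{1/r}$ of the minimum can be found in time $N^{O(r\log(2(\log n)/r))}$ (Theorem 6). In particular, a factor $N^{o(1)}$ is possible in time $(n!)^{o(1)}$.
- Under the Strong Exponential Time Hypothesis (SETH), the minimum cannot be found in time $O((n!)^{1-\varepsilon})$ for any $\varepsilon>0$ (Theorem 8).
- Under ETH, distinguishing minimum size at most $N^\varepsilon$ from minimum size at least $N^{1-\varepsilon}$ takes time $N^{\Omega(\log^* n)}$ (Theorem 11).
- Under ETH, the factor $N^{1/r}$ takes time $N^{\Omega(r/\log r)}$, for every sufficiently regular $r=r(n)$ between some constant and $\log n$ (Theorem 13). In this range the exponent of our algorithm is optimal up to a factor $O((\log\log n)^2)$.

## 2 Basic definitions and properties

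Let $A$ be a set of $n$ binary *attributes*. An *instance* is a map $s:A\to\{0,1\}$, and a *function* assigns 0 or 1 to each instance. A decision tree is a *table compatible with* a total order $<$ on $A$ if the attributes increase strictly along every path.

The *size* of a table is its number of leaves, or columns. In [12] internal nodes are counted instead. There is one fewer of those, which changes approximation factors for nonconstant functions by at most a factor 2.

We write $\operatorname{col}(f,<)$ for the least size of a table for $f$ compatible with $<$, and $\operatorname{opt}(f)$ for its minimum over all orders. Logarithms are binary, and $\log^* n$ is the number of times the logarithm must be applied to $n$ to reach a value at most 1.

**Definition 1** Let $f$ be a function, $s$ an instance and $P\subseteq A$. An attribute $x$ is *relevant* for $(s,P)$ if there is an instance that agrees with $s$ on $P$ and at which flipping $x$ changes $f$. Otherwise $x$ is *redundant* for $(s,P)$.

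A redundant attribute stays redundant when $P$ is enlarged. Put $\operatorname{pre}_<(x)=\{y\mid y<x\}$, and let $d(f,<,s)$ be the number of attributes $x$ that are relevant for $(s,\operatorname{pre}_<(x))$.

**Lemma 2** *In every table for $f$ compatible with $<$, the path of $s$ asks every $x$ that is relevant for $(s,\operatorname{pre}_<(x))$. Moreover,*
$$\operatorname{col}(f,<)=2^{-n}\sum_s 2^{d(f,<,s)}.$$
*If $g_1,\dots,g_q$ depend on pairwise disjoint sets of attributes, then $\operatorname{col}(g_1\oplus\dots\oplus g_q,<)=\prod_i\operatorname{col}(g_i,<)$.*

**Proof:** Let $s'$ witness the relevance of $x$. Both $s'$ and its flip follow the path of $s$ as long as attributes below $x$ are asked. Unless $x$ is asked next, they reach the same leaf, which is impossible.

A leaf at depth $d$ is reached by $2^{n-d}$ instances, so the displayed expression is a lower bound. It is attained by the normal form of [12], which goes through the attributes in order and asks exactly those on which the current subfunction depends.

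In the last assertion the numbers $d(g_i,<,s)$ add up, and they are independent for a uniformly random $s$. □

Thus $\operatorname{col}(f,<)$ and a corresponding table can be computed in time $2^{O(n)}$.

As in [12], our reductions first produce a list of functions and then combine them into one. The combination used there spends a new attribute on every function. We can afford only logarithmically many.

**Lemma 3** *Let $g_1,\dots,g_k$ be functions over $A$, let $S=\min_<\sum_i\operatorname{col}(g_i,<)$, and let $\ell\ge0$ be the least integer with $2^\ell>k$. From their truth tables one can construct, in time $2^{O(n+\ell)}$, a function $F$ with $3\ell$ additional attributes such that*
$$\operatorname{opt}(F)=2^\ell(S+2^\ell-k).$$
*In particular, $2^\ell(S+1)\le\operatorname{opt}(F)\le2^{\ell+1}(S+1)$.*

**Proof:** Add $2^\ell-k$ constant functions, and index the list by addresses $a\in\{0,1\}^\ell$. Take $\ell$ address attributes and two further sets $E_0,E_1$ of $\ell$ attributes each. If the address $a$ has parity $j$, let $F$ be the exclusive or of $g_a$ and all attributes in $E_j$. Asking the address first gives the upper bound, by Lemma 2.

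Conversely, take a table for $F$ compatible with $<$. Fix an address $a$, of parity $j$, and an assignment $e$ to $E_{1-j}$. By Lemma 2, at least $2^\ell\operatorname{col}(g_a,<)$ leaves are consistent with $(a,e)$. Summing over all pairs gives at least $4^\ell\sum_a\operatorname{col}(g_a,<)$.

It remains to show that each leaf is counted at most $2^\ell$ times. This is clear if its path asks the whole address. Otherwise the leaf is reached with addresses of both parities, so its path asks all of $E_0\cup E_1$. Then $a$ determines $e$.

The last assertion follows from $1\le 2^\ell-k\le k+1\le S+1$. □

We use the following hypotheses [6, 7], for formulas with $\nu$ variables. ETH states that for some $\gamma>0$, 3-SAT cannot be solved in time $O(2^{\gamma\nu})$. SETH states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. All our algorithms and reductions are deterministic. Clauses are nonempty and not repeated.

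## 3 Finding almost minimal decision tables

We round the positions in an unknown order, using a separate precision for every attribute. Rounding may move a question to a place where it is not yet redundant. But an instance on which this happens also tells us where the question belongs: at the place where it becomes redundant. We look for precisions at which the rounding is harmless and a few instances locate nearly all attributes.

Fix $f$, an order $<$ and an integer $r$ with $1\le r\le\log n$. Put $L=\lceil(\log n)/r\rceil$. Write the rank of each attribute $x$, a number from $0$ to $n-1$, as a word of $L$ digits in base $2^r$. Let $x[j]$ be the prefix of length $j$ of this word. Words are compared lexicographically, a prefix coming before its extensions. We denote this order by $\lhd$.

A *profile* is a map $h:A\to\{0,\dots,L\}$. The order $<_h$ sorts the attributes by the words $x[h(x)]$, breaking ties by a fixed numbering of $A$. Put
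$$P_h(x)=\{y\mid y[h(y)]\lhd x[h(x)]\}\subseteq\operatorname{pre}_{<_h}(x).$$
Let $\operatorname{Lost}(h,s)$ be the set of attributes $x$ that are redundant for $(s,\operatorname{pre}_<(x))$ but relevant for $(s,P_h(x))$. Then
$$d(f,<_h,s)\le d(f,<,s)+|\operatorname{Lost}(h,s)|.\tag{1}$$
If $h(x)=L$, then $\operatorname{pre}_<(x)\subseteq P_h(x)$, so $x$ is never lost.

Call $h$ *good* if $|\operatorname{Lost}(h,s)|\le n/r$ for all $s$. Call $h$ *near* a profile $m$ if $h(x)\in\{m(x),m(x)+1\}$ for all $x$.

**Lemma 4** *There is a profile $m$, with all values below $L$, such that*

1. *some good profile is near $m$;*
2. *for every $Z\subseteq\{x\mid m(x)\ge1\}$ there are a profile $h$ near $m$ and an instance $s$ with $|\operatorname{Lost}(h,s)\cap Z|\ge|Z|/r$.*

**Proof:** For good $h$ put $S(h)=\emptyset$. For every other $h$, let $S(h)$ be one of the sets $\operatorname{Lost}(h,s)$ having more than $n/r$ elements.

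For $z\in[0,L]^A$, let $h_z$ be the random profile with independent coordinates given by
$$\Pr[h_z(x)=j]=\max(0,1-|z_x-j|).$$
The probability $p_x(z)=\Pr[x\in S(h_z)]$ is continuous in $z$. Consider the map that replaces every $z_x$ by the point of $[0,L]$ nearest to $z_x+p_x(z)-1/r$. By Brouwer's theorem, this continuous map of a cube into itself has a fixed point $z$.

If $z_x=L$, then $p_x(z)=0$ and the map decreases $z_x$. Hence $z_x<L$ for all $x$. It follows that $p_x(z)\le1/r$, with equality whenever $z_x>0$.

Put $m(x)=\lfloor z_x\rfloor$. Every possible value of $h_z$ is near $m$. The expectation of $|S(h_z)|$ is at most $n/r$, so one of these values is good. For $Z$ as in the statement, the expectation of $|S(h_z)\cap Z|$ equals $|Z|/r$. This gives the second assertion. □

Fix this $m$ and a good profile $h^*$ near it, and put $k=\lceil r\ln L\rceil$. Apply the second assertion $k$ times, each time to the attributes not yet covered. This gives pairs $(h_i,s_i)$ whose sets $\operatorname{Lost}(h_i,s_i)$ cover all attributes with $m(x)\ge1$, apart from at most $ne^{-k/r}\le n/L$ *exceptions*.

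For a covered $x$ with $m(x)\ge1$, choose $i(x)\ge1$ with $x\in\operatorname{Lost}(h_{i(x)},s_{i(x)})$. For every other $x$, put $i(x)=0$. The *certificate* consists of

- the instances $s_1,\dots,s_k$;
- for every $x$, the numbers $m(x)$, $i(x)$ and $h^*(x)-m(x)$, and the last digit of $x[m(x)+1]$;
- for every exception $x$, the word $x[L]$.

It has $O(nr\log 2L)$ bits. The profiles $h_i$ are not part of it.

**Lemma 5** *Given the truth table of $f$ and the certificate, the order $<_{h^*}$ can be computed in time $2^{O(n)}$.*

**Proof:** Put $w_j(x)=x[\min(j,m(x)+1)]$. The words $w_0(x)$ are empty. In round $j=1,\dots,L$ we compute all words $w_j(x)$. This suffices, since $x[h^*(x)]$ is a prefix of $w_L(x)$.

Call $x$ *hidden* in round $j$ if $m(x)\ge j$ and $i(x)\ge1$. If $x$ is not hidden, then either $x$ is an exception, or $w_j(x)$ equals $w_{j-1}(x)$, possibly followed by the listed digit. So $w_j(x)$ is known.

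For each word $v$ of length $j$ we compute $Q_v=\{y\mid w_j(y)\unlhd v\}$. Start with the set $Q$ of its members that are not hidden. As long as some hidden $x\notin Q$ is redundant for $(s_{i(x)},Q)$, add it to $Q$.

First we show that $Q\subseteq Q_v$ throughout. Let $x\notin Q_v$ be hidden, and put $h=h_{i(x)}$. For $y\in Q_v$ we have $w_j(y)\unlhd v\lhd x[j]$. If $m(y)<j$, then $y[h(y)]$ is a prefix of $w_j(y)$. Otherwise it extends $w_j(y)$, which then has the same length as $x[j]$. In both cases
$$y[h(y)]\lhd x[j]\unlhd x[h(x)].$$
Hence $Q_v\subseteq P_h(x)$. Since $x$ is relevant for $(s_{i(x)},P_h(x))$, it cannot be added while $Q\subseteq Q_v$.

Next suppose that the process stops with $Q\ne Q_v$. Let $x$ be the $<$-least element of $Q_v\setminus Q$. It is hidden. Every $y<x$ satisfies $w_j(y)\unlhd y[j]\unlhd x[j]\unlhd v$, and hence lies in $Q$. But $x$ is redundant for $(s_{i(x)},\operatorname{pre}_<(x))$, so it can still be added, a contradiction.

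For a hidden $x$, the word $w_j(x)$ is now the least $v$ with $x\in Q_v$. Each round involves at most $2^{rL}\le n^2$ words, and each redundancy test takes time $2^{O(n)}$. □

**Theorem 6** *Given the truth table of $f$ and an integer $r$ with $1\le r\le\log n$, a table for $f$ of size at most $N^{1/r}\operatorname{opt}(f)$ can be found in time $N^{O(r\log(2(\log n)/r))}$.*

**Proof:** Run the procedure of Lemma 5 on all $2^{O(nr\log 2L)}$ possible certificates, discarding those on which it fails. Among the resulting orders, take the best one.

Let $<$ be an optimal order. One of the orders obtained is $<_{h^*}$. By (1), we have $d(f,<_{h^*},s)\le d(f,<,s)+n/r$ for every $s$. Lemma 2 gives $\operatorname{col}(f,<_{h^*})\le2^{n/r}\operatorname{opt}(f)$. □

Omitting forced information from a description is an idea familiar from the satisfiability coding lemma [11]. The search for a few instances that speak for all others was suggested by stable committee selection [8].

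## 4 Finding minimal decision tables is hard

For distinct attributes $y,u,v$, let $\langle y;u,v\rangle$ be 1 if $y$ precedes both $u$ and $v$, and 0 otherwise. A *$q$-term* is plus or minus a product of at most $q$ such indicators, on pairwise disjoint triples. The empty product is allowed. The lamp of the introduction suffices to express every term by sizes of tables.

**Lemma 7** *Fix $q$. For every $q$-term $\tau$ one can compute a number $K$ and a list of $O(1)$ functions $g$, on the attributes of $\tau$, such that $\sum_g\operatorname{col}(g,<)=17^q\tau(<)+K$ for all orders $<$.*

**Proof:** Put $\gamma_y=\operatorname{col}(y\wedge(u\oplus v),<)$, and define $\gamma_u,\gamma_v$ symmetrically. By inspection, $\gamma_y=6-\langle y;u,v\rangle$. Hence
$$\gamma_y+\gamma_u+\gamma_v=17,\qquad 17\langle y;u,v\rangle=-11\gamma_y+6\gamma_u+6\gamma_v.$$

Let $\tau$ have $j$ factors. For each of the $3^j$ ways $\omega$ of choosing one of these three functions on every triple, let $g_\omega$ be the exclusive or of the chosen functions. Multiplying out and using Lemma 2, we obtain
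$$17^q\tau=\sum_\omega a_\omega\operatorname{col}(g_\omega,<),\qquad 17^j=\sum_\omega\operatorname{col}(g_\omega,<),$$
with integers $|a_\omega|\le17^q$. List each $g_\omega$ exactly $a_\omega+17^q$ times, and put $K=17^{q+j}$. □

The next reduction stores a value in the position of an attribute among a row of markers, a device also used in [9].

**Theorem 8** *Consider the problem of deciding, from a truth table $f$ and a number $K$, whether $\operatorname{opt}(f)\le K$. It can be solved in time $n!\,2^{O(n)}$. Under SETH it cannot be solved in time $O((n!)^{1-\varepsilon})$ for any $\varepsilon>0$. Under ETH there is a $\delta>0$ such that it cannot be solved in time $O((n!)^\delta)$.*

**Proof:** For the upper bound, try all orders.

For the lower bounds, fix $q\ge3$ and let $\varphi$ be a $q$-CNF with $\nu$ variables, where $\nu$ is large. Put
$$\beta=\lfloor\log\nu-2\log\log\nu\rfloor,\qquad B=2^\beta,\qquad D=q(B-1).$$
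Divide the variables into $\lceil\nu/\beta\rceil$ groups of $\beta$, adding unused variables if necessary. Number the assignments to each group from $0$ to $B-1$. Take one attribute $x$ for every group, and markers $u_1,\dots,u_{D+1},v_1,\dots,v_D$.

Put $b(x,l)=\langle x;u_l,v_l\rangle$ for $1\le l\le D$. Put $b(x,l)=0$ for $l\le0$, and $b(x,l)=1$ for $l>D$. Define
$$\begin{aligned}
\Phi_1&=\sum_{l=1}^{D}\bigl(1-\langle u_l;v_l,u_{l+1}\rangle\bigr),\\
\Phi_2&=\sum_x\sum_{j=1}^{B-1}\bigl(b(x,jq)-b(x,(j-1)q+1)\bigr),\\
\Phi_3&=\sum_C\ \sum_{(j_1,\dots,j_p)}\ \prod_{i=1}^p\bigl(b(x_i,j_iq+i)-b(x_i,(j_i-1)q+i)\bigr).
\end{aligned}$$
In $\Phi_3$, the index $C$ ranges over the clauses, $x_1,\dots,x_p$ are the distinct groups met by $C$, and $(j_1,\dots,j_p)$ ranges over the assignments to these groups that falsify $C$. The $i$-th factor uses only markers with index congruent to $i$ modulo $q$. So multiplying out gives a sum of $q$-terms.

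Suppose $\Phi_1=0$. Then the $u_l$ increase, and $u_l<v_l$ for all $l\le D$. Let $e(x)$ be the number of markers among $u_1,\dots,u_D$ that precede $x$. We have $b(x,l)=1$ exactly when $l>e(x)$. Thus $\Phi_2$ counts the $x$ for which $q$ does not divide $e(x)$.

If also $\Phi_2=0$, give group $x$ the assignment $e(x)/q$. The $i$-th factor in $\Phi_3$ then indicates whether $x_i$ has assignment $j_i$. Hence $\Phi_3$ counts the falsified clauses. Every assignment arises in this way from some order.

Let $W$ be one more than the total number of terms in $\Phi_2$ and $\Phi_3$, and put $\Phi=W^2\Phi_1+W\Phi_2+\Phi_3$. For all orders we have $\Phi_1\ge0$ and $|\Phi_2|,|\Phi_3|\le W-1$. So $\Phi\ge1$ unless $\Phi_1=\Phi_2=0$. Consequently the minimum of $\Phi$ is zero if $\varphi$ is satisfiable, and positive otherwise.

Counted with repetition, $\Phi$ has polynomially many terms. Lemmas 7 and 3 yield a function $F$ and a number $K$ such that $\operatorname{opt}(F)\le K$ exactly when $\varphi$ is satisfiable. The number of attributes is
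$$n=\lceil\nu/\beta\rceil+2D+1+O(\log\nu)=(1+o(1))\,\nu/\log\nu.$$
So the truth table is built in time $2^{o(\nu)}$, and $n!\le2^{(1+o(1))\nu}$. An algorithm with running time $O((n!)^c)$ therefore solves $q$-SAT in time $2^{(c+o(1))\nu}$, for every $q$. Both lower bounds follow. □

## 5 Finding almost minimal decision tables is hard

We need two lemmas. The first turns precedence conditions into exponential differences in size.

Let $X$ be a set of attributes and $Y\subseteq X$ a set of *probes*. For every $x\in X\setminus Y$, let a set $W_x\subseteq Y$ be given. Define
$$g(s)=\bigoplus_{x\in X\setminus Y}\Bigl(s(x)\wedge\bigl[\{y\in Y\mid s(y)=1\}=W_x\bigr]\Bigr).\tag{2}$$
Given an order, call $x\in X\setminus Y$ *early* if it precedes all members of $W_x$.

**Lemma 9** *Suppose that every probe lies in at most $\Delta$ of the sets $W_x$, and that exactly $e$ attributes are early for $<$. Then $2^e\le\operatorname{col}(g,<)\le2^{e+\Delta+|Y|}$.*

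**Proof:** An attribute $x\in X\setminus Y$ is relevant for $(s,\operatorname{pre}_<(x))$ exactly when the probes before $x$ with value 1 are the members of $W_x$ before $x$.

If all probes have value 0, every early attribute is therefore asked. Varying the early attributes gives $2^e$ different leaves.

For arbitrary $s$, suppose $x\in X\setminus Y$ is relevant but not early. Then $W_x$ contains the first probe with value 1. There are at most $\Delta$ such $x$, so $d(g,<,s)\le e+\Delta+|Y|$. Now apply Lemma 2. □

The second lemma is the usual greedy construction of a code. A *register* is a set of $u$ objects, divided into groups of $M$. An *arrangement* of the register is a total order on each group. Two arrangements *agree* on a set of objects if they order its part in each group in the same way.

**Lemma 10** *For every rational $\theta\in(0,1)$ there is a number $M_0(\theta)$ with the following property. If $M\ge M_0(\theta)$, one can find, in time polynomial in $M^u$, at least $M^{\theta u/2}$ arrangements of which no two agree on a set of more than $\theta u$ objects.*

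**Proof:** Fix an arrangement and a set $Z$ of more than $\theta u$ objects. The fraction of arrangements that agree with it on $Z$ is $\prod_G1/|Z\cap G|!$, where $G$ ranges over the groups. Using $k!\ge t^k\exp(-t)$ with $t=\theta M\ge1$, this is at most $(\exp(1)/(\theta M))^{\theta u}$.

There are at most $2^u$ sets $Z$. For large $M$, one arrangement therefore excludes a fraction at most $M^{-\theta u/2}$ of all arrangements. Choose arrangements greedily. □

Both reductions below divide the variables of a 3-CNF $\varphi$ among several registers, with at most $\lfloor(\theta u/2)\log M\rfloor$ variables in each. Every assignment to the variables of a register gets its own arrangement from Lemma 10, called a *codeword*. A tuple of codewords for some of the registers is *consistent* if there is no clause of which it makes all literals false.

**Theorem 11** *Assume ETH. For every $\varepsilon\in(0,1/2)$ there is a $\delta>0$ such that no algorithm running in time $O(N^{\delta\log^* n})$ distinguishes truth tables with $\operatorname{opt}(f)\le N^\varepsilon$ from those with $\operatorname{opt}(f)\ge N^{1-\varepsilon}$.*

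**Proof:** Choose a positive $\eta\le\varepsilon/2$ with $1/\eta$ an integer, and put
$$\theta=\eta^2/2,\qquad\rho=\lceil\log_{3/2}(1/\eta)\rceil,\qquad q=6\rho/\eta.$$
Choose an integer $a\ge7q/\eta$ with $2^a\ge M_0(\theta)$. Define
$$b_1=a^2,\qquad M_i=2^{b_i/a},\qquad b_{i+1}=b_iM_i.$$
Then $b_i\le M_i$ and $b_{i+1}\le2^{b_i}$. For large $n$, let $k$ be maximal with $b_{k+1}\le\sqrt n$. We have $\log^* n-O(1)\le k\le\log n$.

Let $n_0$ be the largest multiple of $b_{k+1}$ not exceeding $(1-\eta)n$, and let $X=\{1,\dots,n_0\}$. Cut $X$ into intervals of length $b_i$, the *units* of level $i$. For $i\le k$, the objects of register $i$ are the units of level $i$, grouped by the unit of level $i+1$ that contains them.

Each register holds $\lfloor\theta n_0/(2a)\rfloor$ variables. Together they hold any formula $\varphi$ with at most $cn\log^* n$ variables, where $c>0$ depends only on $\varepsilon$.

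For arrangements $\tau,\kappa$ of register $i$, let $\Lambda_i(\tau,\kappa)$ be the union of those units $U$ for which every unit following $U$ in $\tau$ also follows $U$ in $\kappa$. The two arrangements agree on these units. Hence different codewords $\kappa,\kappa'$ satisfy
$$|\Lambda_i(\tau,\kappa)\cap\Lambda_i(\tau,\kappa')|\le\theta n_0.\tag{3}$$

Given arrangements $\tau_i$ for $i\in J$ and a tuple $\kappa$ of codewords on $J$, put $\Lambda(\kappa)=\bigcap_{i\in J}\Lambda_i(\tau_i,\kappa_i)$. For empty $J$ this is $X$. Call $\kappa$ *heavy* if it is consistent and $|\Lambda(\kappa)|>\eta n_0$.

**Claim 12** *If $\varphi$ is unsatisfiable, then for all $\tau_1,\dots,\tau_k$ there is a set $J$ of at most $q$ registers on which no tuple is heavy.*

**Proof:** On any $J$ there are fewer than $2/\eta$ heavy tuples. Otherwise, by (3), the union of $2/\eta$ of the sets $\Lambda(\kappa)$ would have more than $2n_0-(2/\eta^2)\theta n_0=n_0$ elements.

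Start with $J=\emptyset$ and repeat the following step. Extend each heavy tuple $\kappa$ to a tuple $\kappa^*$ on all registers, choosing $\kappa_i^*$ for $i\notin J$ so as to maximize $|\Lambda(\kappa)\cap\Lambda_i(\tau_i,\kappa_i^*)|$. The tuple $\kappa^*$ falsifies some clause. Add the registers of that clause to $J$. One step adds at most $6/\eta$ registers.

Let $\kappa'$ be heavy after the step. Its restriction $\kappa$ to the old set is heavy too. Since $\kappa'$ is consistent, it differs from $\kappa^*$ in some new register. By (3) and the choice of $\kappa^*$,
$$|\Lambda(\kappa')|\le\tfrac12\bigl(|\Lambda(\kappa)|+\theta n_0\bigr)\le\tfrac23|\Lambda(\kappa)|.$$
After $\rho$ steps no heavy tuple is left. □

A *test* consists of a set $J$ of at most $q$ registers and, for every $i\in J$, an arrangement $\tau_i$ and one probe in each unit of level $i$. For a non-probe $x$, the set $W_x$ contains, for every $i\in J$, the probes chosen for the units that follow the unit of $x$ in $\tau_i$. This defines a function (2), with $|Y|\le qn/a^2\le\eta n/7$ and $\Delta\le b_{k+1}\le\sqrt n$.

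List the functions of all tests that have no heavy tuple, and combine them into $F$ by Lemma 3. There are at most $2^k2^{2qn/a}$ tests, so $3\ell\le\eta n$ for large $n$. After adding unused attributes, $F$ has exactly $n$ attributes. The construction takes time $2^{O(n)}$.

Suppose $\varphi$ is satisfied by the codewords $\kappa_1,\dots,\kappa_k$. Since the units are nested, there is an order of $X$ in which every unit is contiguous and each register $i$ is arranged as $\kappa_i$. In a listed test every early attribute belongs to $\Lambda((\kappa_i)_{i\in J})$, which has at most $\eta n_0$ elements. Lemmas 9 and 3 give, for large $n$,
$$\operatorname{opt}(F)\le2^{2\ell+1}\,2^{\eta n+\sqrt n+\eta n/7}\le2^{2\eta n}\le N^\varepsilon.$$

Suppose $\varphi$ is unsatisfiable, and take any order of $X$. Choose the last attribute of each unit as its probe, and let $\tau_i$ sort the units by their probes. Claim 12 supplies a set $J$ for which this test is listed. All its non-probes are early. Hence $\operatorname{opt}(F)\ge2^{n_0-\eta n/7}\ge N^{1-\varepsilon}$.

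Given a formula with $\nu$ variables, take the least $n$ with $cn\log^* n\ge\nu$. Then $n=o(\nu)$ and $n\log^* n=O(\nu)$. An algorithm as in the statement would solve 3-SAT in time $2^{O(\delta\nu)+o(\nu)}$, contradicting ETH for small $\delta$. □

In this proof the gap was large enough to absorb the number of tests. For a gap of $N^{1/r}$ this is no longer so. We therefore arrange that the contribution of a test decreases exponentially with its distance from the order under consideration.

**Theorem 13** *Assume ETH. There are constants $\delta>0$ and $r_0$ with the following property. Let $r=r(n)$ be an integer function, computable in time polynomial in $n$, with $r_0\le r(n)\le\log n$ and $r(n)\le r(n+1)\le2r(n)$ for all large $n$. Then no algorithm running in time $O(N^{\delta r/\log r})$ finds, for every truth table $f$, a table of size at most $N^{1/r}\operatorname{opt}(f)$.*

**Proof:** Put $t=\lfloor r/10^4\rfloor$, $M=2^t$ and $b=64\lceil\log t\rceil$. By the choice of $r_0$ we may assume that $t$ exceeds any given constant. Let $m$ be the largest multiple of $M$ not exceeding $n/(101tb)$. For large $n$ we have $m\ge n/(200tb)$ and $m\ge3bM$.

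*The attributes.* Take $m/M$ complete binary trees of height $t$. A node $v$ *covers* the leaves of its subtree, and $|v|$ is their number.

Take $t$ registers of $m$ objects, each register having one group for each tree. We regard an arrangement $\kappa$ as a bijection from each group to the leaves of its tree. With $\theta=1/4$, two different codewords of a register take the same value on at most $m/4$ objects. The registers together hold $t^2m/8\ge cnr/\log r$ variables, for an absolute constant $c>0$.

For each *side* $i\in\{0,1\}$, take a *unit* $U_p^i$ of $b+1$ attributes for every object $p$. Also take a *block* $Z_v^i$ of $48b|v|+1$ attributes for every non-root node $v$. This makes at most $100tmb$ attributes.

*The tests.* A test consists of

- three registers;
- one probe in every block, and one in every unit of these registers;
- for each of their $3m$ objects $p$, a node $v(p)$ in its tree and a mark, *final* or *stuck*.

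For a stuck object, $v(p)$ must be internal, and a side $i(p,w)$ is specified for each child $w$ of $v(p)$. The *path* of $p$ consists of the non-root nodes from the root down to $v(p)$, inclusive. We require that each node $w$ lies on the paths of at most $16|w|$ objects of each register.

Let $X$ consist of all blocks and the units of the three registers. The sets $W_x$ are defined as follows.

- For each object $p$, node $w$ on its path and side $i$, reserve $b$ non-probes of $Z_w^i$, by some fixed rule and disjointly for different objects. For these attributes, $W_x$ consists of the probe of $U_p^i$.
- If $p$ is stuck and $x$ is a non-probe of $U_p^i$, then $W_x$ consists of the probes of the blocks $Z_w^i$ with $i(p,w)=i$.
- All other sets $W_x$ are empty.

This defines a function (2), with $|Y|\le10m$ and $\Delta\le3bM\le m$. The number $E=|X\setminus Y|$ is the same for all tests, and $E\ge bm$.

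An object $p$ *matches* a codeword $\kappa$ of its register if it is final and $v(p)$ covers $\kappa(p)$. List the function of a test if, for every consistent triple of codewords on its registers, at least $m/4$ objects fail to match.

We count the choices in a test. There are fewer than $4m$ blocks, and $\sum_v\log|v|\le2m$. So the probes of the blocks can be chosen in at most $(98b)^{4m}$ ways. For each object there are fewer than $2^{t+1}$ nodes, at most five choices of mark and sides, and $(b+1)^2$ choices of probes. For large $t$ this gives at most $2^{4tm}$ tests.

Lemma 3 therefore combines the list into a function $F$ with at most $101tmb\le n$ attributes, in time $2^{O(n)}$. Pad it to $n$ attributes, and let $S$ be as in that lemma.

*If $\varphi$ is unsatisfiable, then $S\ge2^E$.* Take any order, and choose the last attribute of every block and unit as its probe. In each register, let the objects descend from the roots, level by level.

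If a node $v$ is a leaf, or if more than $8|v|$ objects arrive at it, they all stop there and are final. Otherwise each object $p$ at $v$ moves to a child $w$ such that, on both sides $i$, the whole block $Z_w^i$ precedes the probe of $U_p^i$. If there is no such child, $p$ is stuck at $v$. In that case let $i(p,w)$ be a side on which the probe of $Z_w^i$ follows that of $U_p^i$.

At most $16|w|$ objects of a register arrive at a node $w$. So any three registers now give a test, and all its non-probes are early. It remains to find three registers for which this test is listed.

Fix a register. The internal nodes at which objects are final satisfy $\sum|v|\le m/8$. Since codewords are bijections, each codeword has at most $m/8$ matches at these nodes. Let $\kappa^*$ be a codeword with the most matches at leaves. Any other codeword shares at most $m/4$ of these, so it has at most $(m+m/4)/2=5m/8$ matches at leaves. Hence at least $m/4$ objects fail to match it.

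The codewords $\kappa^*$ of all registers together falsify some clause. Choose three registers containing its variables. Every consistent triple differs from $\kappa^*$ in one of them, so the test is listed. Lemma 9 gives $S\ge2^E$.

*If $\varphi$ is satisfiable, then $S\le2^{E-bm/16}$.* Let $\kappa$ denote the codewords of a satisfying assignment. For each tree and side, list the blocks in preorder. On side 0 the left child is visited first, and on side 1 the right child. Insert $U_p^i$ after $Z^i_{\kappa(p)}$ and before the next block. Concatenate these lists.

Let $w$ be a non-root node in the tree of $p$. If $w$ covers $\kappa(p)$, then $Z_w^i$ precedes $U_p^i$ on both sides. If it does not, then $U_p^i$ precedes $Z_w^i$ on one side.

Consider a listed test, and let $D$ be the number of its non-probes that are not early. Let $e(p)$ be the number of nodes on the path of $p$ that do not cover $\kappa(p)$. Each such node contributes $b$ reserved attributes to $D$.

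If $e(p)=0$ and $p$ does not match, then $p$ is stuck and a child $w$ of $v(p)$ covers $\kappa(p)$. The unit of $p$ on side $i(p,w)$ then contributes $b$ attributes to $D$. Thus $D\ge b\sum_pe(p)$ and $D\ge bm/4$. Averaging gives
$$D\ge bm/8+2\sum_pe(p).$$

For a fixed object $p$, there are $t+1$ choices of $v(p)$ with $e(p)=0$, and at most $t2^{j-1}$ with $e(p)=j\ge1$. So the sum of $4^{-e(p)}$ over all choices of $v(p)$ is at most $2t$. Summing the upper bound of Lemma 9 over the listed tests, we get
$$S\le2^{E+11m-bm/8}\;t^3\,(98b)^{4m}\,\bigl(10t(b+1)^2\bigr)^{3m}.$$
The logarithm of the right-hand side is $E-bm/8+m(3\log t+O(\log\log t))$. Since $b/16\ge4\log t$, this is at most $E-bm/16$ for large $t$.

*Conclusion.* By Lemma 3, $\operatorname{opt}(F)\ge2^{\ell+E}$ if $\varphi$ is unsatisfiable, and $\operatorname{opt}(F)\le2^{\ell+E-bm/16+2}$ if it is satisfiable. For large $n$,
$$bm/16-2\ge n/(3200t)-2>n/r.$$
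So an approximation within $N^{1/r}$ decides $\varphi$.

Given a formula with $\nu$ variables, take the least sufficiently large $n$ with $cnr/\log r\ge\nu$. The conditions on $r$ give $nr/\log r=O(\nu)$, and hence $n=O(\nu(\log r_0)/r_0)$, with absolute constants. The total time is $2^{O(n)}+2^{O(\delta\nu)}$. This contradicts ETH when $\delta$ and $1/r_0$ are small enough. □

## 6 Concluding remarks

A decision table becomes a decision tree if the common order is dropped, and an OBDD if equal subtables may be shared. Either change makes minimization from a truth table polynomial [2, 4]. With neither change, exhaustive search is essentially optimal under SETH. Under ETH the decision problem, which belongs to NP, is not in P. It is then not NP-hard either, since it can be solved in time $N^{O(\log\log N)}$.

The proof of Theorem 6 gives more than a bound on size. For every order, the list that it computes contains an order asking at most $n/r$ additional questions on every single instance. The same list therefore serves to approximate the longest path in a table, or the expected number of questions under any distribution.

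Two gaps remain. For a fixed factor $N^\varepsilon$, under ETH, the best exponent of $N$ in the running time lies between $\Omega(\log^* n)$ and $O(\log\log n)$. We also do not know how large an approximation factor must be before time $(n!)^{1-\Omega(1)}$ becomes possible. For approximating OBDD size when the input is itself an OBDD, see [1].
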